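# Frequency Defects of Convolutional Decoders: A Short Proof for All Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2023) explained why a cascade of random convolutional layers favors low frequencies by computing the mean and the second-order moment of its frequency response. In this paper, we give a shorter proof of their theorem. First, we write the response as a sum over paths through the channels. Second, we evaluate every pair of paths with a single one-line identity. The argument needs no Gaussian law and no moment recursion, and the original theorem is the case of one path. The same lines cover networks of any width, for which the original paper needs a second proof and an additional assumption that generally fails.

## 1. Introduction

We revisit the way in which a cascaded convolutional decoder transmits the spatial frequencies of its input. At each frequency, the cascade multiplies the input spectrum by a product of matrices, one per layer. The main theorem of Tang et al. (2023), their Theorem 4.2, gives the first two moments of this product for single-channel layers. It rests on the propagation rule in their Theorem 3.2 and Corollary 3.3. We prove this whole chain from the definitions, and we keep their numbering.

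• *One identity in place of the Gaussian analysis.* The original proof regards the weights as complex Gaussians and cites a closure theorem for that family. It then derives three parameters of each layer separately and reassembles the second-order moment. We obtain the moment by expanding one product.

• *One proof for all widths.* For several channels, the original paper starts again, assumes that the entries of each partial product are independent, and solves two recursions. Our proof needs none of these steps. Its answer also corrects their multi-channel formula (Section 5).

• *A direct bound on the defect.* Every term in our formula is nonnegative. A termwise comparison then shows that a wide network weakens frequencies, relative to the fundamental one, at least as much as a single-channel network does.

**Discussion of scope.** As in the original theorems, the network has no activation functions. We also give short proofs of the original results on back-propagation, zero-padding and upsampling, although the main theorem uses none of them. We do not treat their Theorem 4.5, a separate first-order estimate for fitting shifted frequencies.

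## 2. Related work

The diagonalization of circular convolution by the discrete Fourier transform (DFT) is classical (Jain, 1989). Sedghi et al. (2019) derived the multi-channel version through doubly block circulant matrices. Tang et al. (2023) derived it by inverting the DFT, transforming back, and showing that the cross-frequency terms vanish. We use the textbook change of summation variable, and claim no novelty for it. The repetition of spectra under upsampling is also classical, and Durall et al. (2020) applied it to generative networks.

Other studies concern random networks. Xiao et al. (2018) found frequency-dependent depth scales in a mean field theory of convolutional networks. Hanin (2018) and Hanin & Nica (2020, Proposition 4) computed moments of fully connected networks by summing over tuples of paths, and we borrow this method. Their weights are centered, so two different paths contribute nothing to a second moment. **Here the weights have a nonzero mean, which is the only source of the dependence on frequency**, so all pairs of paths must be kept.

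## 3. Spectra of a convolutional cascade

**Preliminary 1, layers.** A feature with $C$ channels assigns a vector $F(p)\in\mathbb R^C$ to each pixel $p=(m,n)$ of an $M\times N$ grid. A layer with $D$ output channels has a bias $\mathbf b\in\mathbb R^D$ and a matrix $W_t\in\mathbb R^{D\times C}$ for each offset $t\in\mathcal K=\{0,\dots,K-1\}^2$. Its output is

$$\widetilde F(p)=\mathbf b+\sum_{t\in\mathcal K}W_tF(p+t).$$

**Preliminary 2, spectra.** For a frequency $\omega=(u,v)\in\mathbb Z_M\times\mathbb Z_N$, let $e_\omega(m,n)=e^{2\pi i(um/M+vn/N)}$. The spectrum of $F$ is $\mathbf g^{(\omega)}=\sum_pF(p)\overline{e_\omega(p)}$. We set

$$T^{(\omega)}=\sum_{t\in\mathcal K}W_t\,e_\omega(t),\qquad R_\omega=\sum_{t\in\mathcal K}e_\omega(t).$$

The triangle inequality gives $|R_\omega|\le K^2$. Summing a geometric series in each coordinate (Lemma A.1) gives

$$R_\omega=\frac{\sin(Ku\pi/M)}{\sin(u\pi/M)}\,\frac{\sin(Kv\pi/N)}{\sin(v\pi/N)}\,e^{i\pi(K-1)(u/M+v/N)}.\tag{1}$$

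Quotients of sines are extended by continuity. The bracket $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise, and $\delta_\omega=[\omega=0]$.

### 3.1. Forward and backward rules

**Assumption 3.1.** Each layer has stride 1 and circular padding, so pixels are added in $\mathbb Z_M\times\mathbb Z_N$.

**Theorem 3.2.** (Proof in Appendix A.1.) *Under Assumption 3.1, the spectrum of $\widetilde F$ is*

$$\mathbf h^{(\omega)}=T^{(\omega)}\mathbf g^{(\omega)}+\delta_\omega MN\,\mathbf b.$$

Now cascade $L$ such layers. Layer $l$ maps $C_{l-1}$ channels to $C_l$ channels and has weights $W^{(l)}_t$, bias $\mathbf b^{(l)}$ and matrix $T^{(l,\omega)}$. Write $\mathbb T^{(\omega)(l:j)}=T^{(l,\omega)}\cdots T^{(j,\omega)}$, where an empty product is the identity.

**Corollary 3.3.** (Proof in Appendix A.1.) *If the input has spectrum $\mathbf g^{(\omega)}$, then the spectrum after $l$ layers is*

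$$\mathbf g^{(l,\omega)}=\mathbb T^{(\omega)(l:1)}\mathbf g^{(\omega)}+\delta_\omega MN\sum_{j=1}^{l}\mathbb T^{(0)(l:j+1)}\mathbf b^{(j)}.$$

Let $\mathit{Loss}$ be a differentiable function of the network output $\widehat x$. Put $\mathbf q^{(\xi)}=\frac1{MN}\sum_p\frac{\partial \mathit{Loss}}{\partial\widehat x(p)}\overline{e_\xi(p)}$. This is the vector that Tang et al. denote by $\partial\mathit{Loss}/\partial\overline{\mathbf h}^{(\xi)}$.

**Corollary 3.4.** (Proof in Appendix A.2.) *A gradient-descent step on the weights with learning rate $\eta$ gives*

$$(\Delta T^{(l,\omega)})^\top=-\eta\sum_\xi R_{\omega-\xi}\;\overline{\mathbf g^{(l-1,\xi)}}\,(\mathbf q^{(\xi)})^\top\,\overline{\mathbb T^{(\xi)(L:l+1)}}.$$

By (1), $R_{\omega-\xi}$ is $MN$ times their coefficient $\chi$.

## 4. Representation defects

### 4.1. Effects of convolution

Abbreviate the response of the whole network to $\mathbb T^{(\omega)}=\mathbb T^{(\omega)(L:1)}$. We measure its entries by the second-order moment $\mathit{SOM}(X)=\mathbb E|X|^2$.

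**Assumption 4.1.** Different layers are independent. The weights of layer $l$ are pairwise uncorrelated, and each has mean $\mu_l$ and variance $\sigma_l^2$.

This includes the model of Tang et al., in which the weights are independent samples of $\mathcal N(\mu_l,\sigma_l^2)$. As in their proof, independence of the layers serves only to factor expectations at the frequency under study.

A *path* $\gamma$ from input channel $c$ to output channel $d$ is a sequence $c=c_0,c_1,\dots,c_L=d$ with $1\le c_l\le C_l$. Its $l$-th *edge* $\gamma_l=(c_l,c_{l-1})$ indexes an entry of $T^{(l,\omega)}$. There are $P=C_1\cdots C_{L-1}$ such paths.

**Theorem 4.2 (main theorem).** (Proof in Appendix A.3.) *Under Assumption 4.1, for all widths and all frequencies,*

$$\mathbb E\,\mathbb T^{(\omega)}_{dc}=P\prod_{l=1}^L\mu_lR_\omega,\qquad 
\mathit{SOM}(\mathbb T^{(\omega)}_{dc})=\sum_{\gamma,\gamma'}\prod_{l=1}^L\Big(|\mu_lR_\omega|^2+K^2\sigma_l^2\,[\gamma_l=\gamma'_l]\Big),\tag{2}$$

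*where $\gamma$ and $\gamma'$ run over the paths from $c$ to $d$. In particular, if every $C_l=1$, then*

$$\mathbb E\,\mathbb T^{(\omega)}=\prod_{l=1}^L\mu_lR_\omega,\qquad
\log\mathit{SOM}(\mathbb T^{(\omega)})=\sum_{l=1}^L\log\big(|\mu_lR_\omega|^2+K^2\sigma_l^2\big),\tag{3}$$

*with $\log 0=-\infty$. If the weights are independent Gaussians, then each entry of $T^{(l,\omega)}$ is also a complex Gaussian.*

Equations (1) and (3), together with the last sentence, are the theorem of Tang et al. Formula (2) has three further consequences, which are proved in Appendix B.

**(i) Depth.** The moment $\mathit{SOM}(\mathbb T^{(\omega)}_{dc})$ lies between $P$ and $P^2$ times $\prod_l(|\mu_lR_\omega|^2+K^2\sigma_l^2)$. It is nondecreasing in $|R_\omega|$, in each $|\mu_l|$ and in each $\sigma_l^2$.

**(ii) Weakening of frequencies.** If every $\sigma_l>0$ and $|R_\omega|\le|R_\xi|$, then

$$\frac{\mathit{SOM}(\mathbb T^{(\omega)}_{dc})}{\mathit{SOM}(\mathbb T^{(\xi)}_{dc})}\le\prod_{l=1}^L\frac{|\mu_lR_\omega|^2+K^2\sigma_l^2}{|\mu_lR_\xi|^2+K^2\sigma_l^2},\tag{4}$$

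with equality for a single channel. Suppose also that $K\ge2$ and that all layers share a mean $\mu\ne0$ and a variance $\sigma^2$. Then every nonzero frequency decays exponentially in $L$ relative to the frequency $0$, uniformly in the widths.

**(iii) Evaluation.** The sum in (2) is an entry of an explicit product of $2\times2$ matrices.

### 4.2. Effects of zero-padding

Extend one channel $F$ by zeros from the $M\times N$ grid to an $M'\times N'$ grid. Let $G$ and $H$ be its spectra before and after the extension.

**Theorem 4.3.** (Proof in Appendix A.4.) *Let the pixels of $F$ be pairwise uncorrelated, with mean $a$ and variance $\sigma^2$. For $0\le u<M$ and $0\le v<N$ with $(u,v)\neq(0,0)$,*

$$\mathit{SOM}(H_{uv})-\mathit{SOM}(G_{uv})=a^2\tau_{uv}^2,\qquad \tau_{uv}=\frac{\sin(Mu\pi/M')}{\sin(u\pi/M')}\,\frac{\sin(Nv\pi/N')}{\sin(v\pi/N')}.$$

*At $(0,0)$ the two moments agree.*

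### 4.3. Effects of upsampling

Let $F$ be a channel on an $M_0\times N_0$ grid. Define $\widetilde F$ on the $rM_0\times rN_0$ grid by $\widetilde F(rm,rn)=F(m,n)$, with zeros elsewhere.

**Theorem 4.4.** (Proof in Appendix A.5.) *The spectra $G$ of $F$ and $H$ of $\widetilde F$ satisfy $H_{uv}=G_{u\bmod M_0,\;v\bmod N_0}$.*

## 5. Verifying the multi-channel formula on an example

Take $K=1$, $L=3$, two channels in every layer, and independent $\mathcal N(1,1)$ weights.

• **The value from (2).** Two paths agree in both hidden layers, in the first only, in the second only, or in neither. Each case occurs for four ordered pairs. The moment is therefore $4(8+2+2+1)=52$.

• **A direct check.** The entry is $y^\top Wx$, where $x$ is a column of the first layer, $W$ is the second layer, and $y^\top$ is a row of the third. Averaging over $W$ first gives

$$\mathbb E(x_1+x_2)^2\,\mathbb E(y_1+y_2)^2+\mathbb E\|x\|^2\,\mathbb E\|y\|^2=6\cdot6+4\cdot4=52.$$

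• **Comparison with the earlier formula.** The multi-channel formula in Appendix A.4 of Tang et al. (2023) gives $32+8+8=48$. Their additional independence assumption fails here. The two entries in a column of $\mathbb T^{(\omega)(2:1)}$ each have mean $2$, but their product has mean $\mathbb E(x_1+x_2)^2=6$. Their single-channel theorem is unaffected.

## 6. Conclusion

We have derived the moments of the frequency response of a convolutional cascade from one identity for a layer and one sum over paths. This recovers the theorem of Tang et al. without a Gaussian hypothesis and extends it exactly to every width. The results concern averages over the weights of a linear cascade. They make no claim about an individual trained network or about activation functions.

## A. Proofs

**Lemma A.1.** *For real $x$ and an integer $n\ge1$, we have $\sum_{j=0}^{n-1}e^{2ijx}=e^{i(n-1)x}\,\frac{\sin nx}{\sin x}$. Consequently, $\sum_p\overline{e_\omega(p)}=MN\delta_\omega$.*

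*Proof.* After multiplication by $e^{ix}-e^{-ix}$, the sum telescopes to $e^{i(n-1)x}(e^{inx}-e^{-inx})$. Continuity covers the case $\sin x=0$. For the second claim, take $(n,x)=(M,-u\pi/M)$ and $(N,-v\pi/N)$. ∎

### A.1. Proofs of Theorem 3.2 and Corollary 3.3

Substitute $p'=p+t$ and use $\overline{e_\omega(p'-t)}=e_\omega(t)\overline{e_\omega(p')}$:

$$\mathbf h^{(\omega)}=\sum_p\Big(\mathbf b+\sum_tW_tF(p+t)\Big)\overline{e_\omega(p)}
=\delta_\omega MN\,\mathbf b+\sum_tW_te_\omega(t)\sum_{p'}F(p')\overline{e_\omega(p')}.$$

This is Theorem 3.2. Composing $l$ of these affine maps gives Corollary 3.3. ∎

### A.2. Proof of Corollary 3.4

Since $\widehat x$ is real, the conjugate of the inverse DFT reads $\widehat x(p)=\frac1{MN}\sum_\xi\overline{\mathbf g^{(L,\xi)}}\,\overline{e_\xi(p)}$. Hence $d\mathit{Loss}=\sum_\xi(\mathbf q^{(\xi)})^\top\overline{d\mathbf g^{(L,\xi)}}$. When only $W_t^{(l)}$ varies, Theorem 3.2 gives

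$$d\mathbf g^{(L,\xi)}=e_\xi(t)\,\mathbb T^{(\xi)(L:l+1)}\,dW_t^{(l)}\,\mathbf g^{(l-1,\xi)}.$$

Therefore

$$\Big(\frac{\partial\mathit{Loss}}{\partial W_t^{(l)}}\Big)^{\!\top}=\sum_\xi\overline{e_\xi(t)}\;\overline{\mathbf g^{(l-1,\xi)}}\,(\mathbf q^{(\xi)})^\top\,\overline{\mathbb T^{(\xi)(L:l+1)}}.$$

Multiply by $-\eta\,e_\omega(t)$ and sum over $t\in\mathcal K$. ∎

### A.3. Proof of Theorem 4.2

Fix $\omega$ and drop it from the notation. For edges $\alpha,\beta$ of layer $l$, linearity gives $\mathbb E\,T^{(l)}_\alpha=\mu_lR$ and

$$\mathbb E\Big[T^{(l)}_\alpha\overline{T^{(l)}_\beta}\Big]=\sum_{t,s\in\mathcal K}\big(\mu_l^2+\sigma_l^2[\alpha=\beta][t=s]\big)\,e(t)\overline{e(s)}=|\mu_lR|^2+K^2\sigma_l^2[\alpha=\beta].\tag{5}$$

By the definition of matrix multiplication,

$$\mathbb T_{dc}=\sum_\gamma\prod_lT^{(l)}_{\gamma_l},\qquad |\mathbb T_{dc}|^2=\sum_{\gamma,\gamma'}\prod_lT^{(l)}_{\gamma_l}\overline{T^{(l)}_{\gamma'_l}}.$$

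The layers are independent, so we may take expectations factor by factor. This is (2). With a single channel there is only one path, which gives (3).

Finally, if the weights are independent Gaussians, then $T^{(l)}_\alpha\in\mathbb C=\mathbb R^2$ is a linear image of a Gaussian vector, and so is Gaussian. ∎

*Remark.* The third Gaussian parameter computed by Tang et al. is not needed. It can be read from (5) with the conjugation omitted, which gives $\mathbb E(T^{(l)}_\alpha-\mu_lR_\omega)^2=\sigma_l^2R_{2\omega}$.

### A.4. Proof of Theorem 4.3

We have $H_{uv}=\sum_pF(p)z_p$, where $p=(m,n)$ runs over the original grid and $z_p=e^{-2\pi i(um/M'+vn/N')}$. Expanding as in (5) and applying Lemma A.1,

$$\mathit{SOM}(H_{uv})=a^2\Big|\sum_pz_p\Big|^2+MN\sigma^2=a^2\tau_{uv}^2+MN\sigma^2.$$

The case $M'=M$, $N'=N$ gives $\mathit{SOM}(G_{uv})=(aMN)^2\delta_{(u,v)}+MN\sigma^2$. Subtract, noting that $\tau_{00}=MN$. ∎

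### A.5. Proof of Theorem 4.4

Only the pixels $(rm,rn)$ contribute, so $H_{uv}=\sum_{m,n}F(m,n)e^{-2\pi i(um/M_0+vn/N_0)}$. This is $G_{u\bmod M_0,\;v\bmod N_0}$. ∎

## B. Consequences of the main theorem

Write $A_l=|\mu_lR_\omega|^2$ and $V_l=K^2\sigma_l^2$. Each factor in the second formula of (2) is either $A_l$ or $A_l+V_l$.

### B.1. Effects of depth

Each of the $P^2$ terms lies between $0$ and $\prod_l(A_l+V_l)$, and the $P$ terms with $\gamma=\gamma'$ attain the upper value. Each term is also nondecreasing in every $A_l$ and $V_l$. This proves (i). ∎

### B.2. Effects of frequency

Let $A_l'=|\mu_lR_\xi|^2\ge A_l$ and $\rho_l=(A_l+V_l)/(A'_l+V_l)\le1$. Then

$$A_l+V_l=\rho_l(A_l'+V_l),\qquad A_l=\rho_lA_l'-(1-\rho_l)V_l\le\rho_lA_l'.$$

Each term of (2) at $\omega$ is therefore at most $\prod_l\rho_l$ times the same term at $\xi$. This proves (4), and (3) gives equality for a single channel.

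Now let $K\ge2$ and $\omega\ne0$. The sum $R_\omega$ contains the terms $1$, $e_\omega(1,0)$ and $e_\omega(0,1)$, which are not all equal. Hence $|R_\omega|<K^2=R_0$. With $\xi=0$ and common parameters $\mu\neq0$ and $\sigma$, the right side of (4) is $\rho^L$ for some $\rho<1$ that does not depend on $L$ or on the widths. This proves (ii). ∎

### B.3. Effects of width

At hidden layer $l$, two paths can share a channel in $C_l$ ways and differ in $C_l(C_l-1)$ ways. They share an edge exactly when they share both of its ends, and they always share the input and output channels. Grouping the pairs in (2) by their pattern of agreement gives

$$\mathit{SOM}(\mathbb T^{(\omega)}_{dc})=\big(Q_L\Lambda_{L-1}Q_{L-1}\cdots\Lambda_1Q_1\big)_{11},$$

$$Q_l=\begin{pmatrix}A_l+V_l&A_l\\A_l&A_l\end{pmatrix},\qquad \Lambda_l=\begin{pmatrix}C_l&0\\0&C_l(C_l-1)\end{pmatrix},$$

where index 1 means that the paths agree and index 2 means that they differ. This proves (iii). ∎

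For comparison, let $S_l$ be the second-order moment of an entry of $\mathbb T^{(\omega)(l:1)}$. Let $X_l=\mathbb E[Y\overline{Y'}]$, where $Y$ and $Y'$ are distinct entries in one of its columns. Grouping the pairs only by the last hidden layer gives

$$S_L=C_{L-1}(A_L+V_L)\,S_{L-1}+C_{L-1}(C_{L-1}-1)\,A_L\,X_{L-1}.$$

The recursion of Tang et al. is this identity with $X_{L-1}$ replaced by $|\mathbb EY|^2$. It is therefore recovered whenever their additional assumption holds. In the example of Section 5, the replacement turns $40+2\cdot6$ into $40+2\cdot4$.
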